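# Sharp Logarithmic Rates for Honest Inference at the Gaussian Imputation Model in Sparse Functional Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic regression on a sparsely observed curve can be fitted by imputing the curves from a model in which cases and controls are Gaussian processes with a common covariance. This work determines how much of the resulting inference the data can justify without that assumption. We take the imputation model to be true, with a nonzero slope and a covariance from a class that includes the Matérn, Brownian and squared exponential kernels. Each of $N$ curves is seen at a fixed number $m\ge2$ of uniform random times, with normal errors of known variance.

Among all logistic models, the distribution of the data then determines the slope but not the intercept. If the slope lies in a ball of a known finite-dimensional space of Hölder functions, confidence bands that are valid without Gaussianity have optimal width $(\log N)^{-1/2}$, against $N^{-1/2}$ when Gaussianity is assumed. For a Hölder ball of order $b$ and a Matérn covariance of half-integer order $\nu$, the optimal width is $(\log\log N/\log N)^{b/(2b+2\nu+2)}$, provided $m\ge\nu+5/2$. The lower bounds come from explicit non-Gaussian processes that have exactly the Gaussian group means and covariance, and satisfy a logistic model exactly, but with a different slope.

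## 1 Introduction

When a functional predictor is recorded at only a few visits, no individual curve can be recovered, however many subjects are enrolled. Petrovich, Reimherr and Daymont (2018) treated this as a missing data problem. Their method, MISFIT, draws the curves from a Gaussian model given the visits and the outcome, fits the regression to the completed data, and combines the fits by Rubin's rules. It aims at consistent estimates and reliable measures of uncertainty with a bounded number of visits. They proved consistency for the Gaussian linear model and extended the method to logistic regression. They also asked for optimal rates and their dependence on the number of points per curve.

In the linear model, Gaussianity is a convenience, because the slope is determined by covariances. In the logistic model it does more work: it is the reason that the slope equals $C^{-1}\Delta$, where $\Delta$ is the difference of the group means and $C$ is the within-group covariance. A natural improvement would be a procedure that stays valid for non-Gaussian curves and keeps a polynomial rate when the curves happen to be Gaussian. One might, for example, check the imputation model first and widen the intervals only if the check fails.

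In this work we show that no such procedure exists when the number of visits is fixed, the slope is nonzero, and the covariance satisfies a mild richness condition. We also show that something survives. With uniform visit times and normal errors of known variance, two visits suffice to certify the formula $C^{-1}\Delta$ from the data, but only at a logarithmic rate. We find that rate exactly for finite-dimensional slopes. We also find it for Hölder slopes under a Matérn covariance of half-integer order $\nu$, given at least $\nu+5/2$ visits.

### 1.1 Checking an Imputation Model

In the macrocephaly study of Petrovich et al., about 98% of the children had ten or fewer measurements, and none had more than 23. Any diagnostic for such data sees only low-dimensional marginals of the curves, whereas the logistic model concerns their entire law. Two questions follow. If those marginals are exactly Gaussian, must the Gaussian formulas for the coefficients be right? If the marginals are merely indistinguishable from Gaussian with $N$ subjects, how wrong can the formulas be?

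Theorem 1 answers the first question and Theorem 4 the second. Both describe what happens at a fixed Gaussian law, the situation most favorable to imputation.

### 1.2 Previous Work

For the linear model with sparse observations, Yao, Müller and Wang (2005) gave moment-based estimators. Yan and Yao (2026) obtained minimax prediction rates from sparse to dense designs. These rates are polynomial and require moment conditions in place of Gaussianity. For exponential families with fully observed curves, see Dou, Pollard and Zhou (2012).

Methods for binary outcomes with sparse curves commonly specify a distribution for the curves (James, 2002; Petrovich et al., 2018; Jiang et al., 2026). That Gaussian groups imply a logistic model is classical (Efron, 1975). Functional versions are in Theorem 1 of Petrovich et al. and in Berrendero, Bueno-Larraz and Cuevas (2018), and both assume that the whole process is Gaussian. Ray Choudhury et al. (2026) study assumption-lean logistic regression with missing covariates in finite dimensions. We know of no earlier result on what sparse Gaussian data imply about the logistic coefficients when Gaussianity is not assumed.

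Several ideas used here come from elsewhere.

* Föllmer, Wu and Yor (2000) constructed non-Gaussian processes with the same $m$-dimensional marginals as Brownian motion. Our construction must control the marginals of two laws at once, while keeping their log-likelihood ratio exactly linear.
* Identification through extreme observations, and the slow rates that accompany it, are familiar in econometrics (Chamberlain, 1986; Khan and Tamer, 2010).
* The closest analogue of our rate is due to Luo and Gao (2024). Their intervals for a normal mean must allow an unknown amount of contamination, and have optimal length $(\log N)^{-1/2}$ on clean data. Our model has no contamination, and the obstruction comes from sparse sampling.
* We use the two-point argument for interval length (Low, 1997) and the removal of Gaussian noise by adding imaginary noise (see Stefanski, 1989).

### 1.3 Organization

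Section 2 sets out the model, the identification theorem, the construction of alternatives, and a confidence band. Section 3 gives the rates, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Setup and Notation

A *logistic law* $Q$ is a law of $(Y,X)$, where $Y\in\{0,1\}$ and $X$ is a continuous random function on $[0,1]$, such that

$$
\operatorname{logit}Q(Y=1\mid X)=\alpha+\langle\beta,X\rangle,\qquad \langle\beta,X\rangle=\int\beta(t)X(t)\,dt ,
$$

for some $\alpha\in\mathbb R$ and $\beta\in L^2[0,1]$. We regard $(\alpha,\beta)$ as part of $Q$.

**Assumption 1.** *We observe $N$ independent copies of $(Y,t_1,\dots,t_m,x_1,\dots,x_m)$, where $m\ge2$ is fixed and*
$$x_j=X(t_j)+\delta_j .$$
*The $t_j$ are uniform on $[0,1]$, and the $\delta_j$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$ known. They are independent of each other and of $(Y,X)$.*

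Write $Q^o$ for the law of one observed record. For a finite signed measure $\theta$ put $\theta(f)=\int f\,d\theta$, and for a covariance $C$ put $C(\theta,\theta')=\iint C\,d\theta\,d\theta'$. A function $\beta$ is identified with the measure $\beta(t)\,dt$. We call $\theta$ a *$k$-point functional* if $\theta(f)=\sum_{j=1}^kc_jf(\tau_j)$ for some real $c_j$ and $\tau_j\in[0,1]$.

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the fixed features of the problem, including $m$, but not on $N$ or on the alternative $Q$.

### 2.2 The Gaussian Imputation Model

Throughout, $P$ denotes a fixed law of the following kind, and $\mathcal H$ is the reproducing kernel Hilbert space of its covariance $C$.

**Assumption 2.**

1. *$Y\sim\mathrm{Bern}(p_0)$ with $0<p_0<1$, and $X\mid Y=y\sim\mathcal N(\mu+y\Delta,C)$. Here $\Delta=C\beta_0$ for a continuous $\beta_0\not\equiv0$.*
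2. *The functions $\mu$ and $C$ are Hölder continuous.*
3. *$\mathcal H$ contains $g\mathcal A$, where $g$ is continuous and nonzero almost everywhere, and $\mathcal A$ is an algebra of continuous functions that is dense in $L^2[0,1]$.*

The first condition is the MISFIT imputation model. It makes $P$ a logistic law with slope $\beta_0$ and intercept
$$\alpha_0=\operatorname{logit}p_0-\langle\beta_0,\mu\rangle-C(\beta_0,\beta_0)/2 .$$

The third condition holds with $\mathcal A$ the polynomials for every Matérn covariance ($g=1$), for Brownian motion ($g(t)=t$), and for the kernel $e^{-\lambda(s-t)^2}$ (with $g(t)=e^{-\lambda t^2}$). It also holds for every full rank covariance whose eigenfunctions are the trigonometric basis. It implies that $C$ is injective on $L^2$, since $C\gamma=0$ makes $\gamma$ orthogonal to $g\mathcal A$.

If the Gaussian model is assumed and $\beta_0$ lies in the span of known, linearly independent, continuous functions $\phi_1,\dots,\phi_p$, inference is routine. The coefficients of $\beta_0$ solve a nonsingular linear system with entries
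$$
\langle\phi_j,C\phi_l\rangle=\operatorname{Cov}\{\phi_j(t_1)x_1,\phi_l(t_2)x_2\mid Y\},
$$
$$
\langle\phi_j,\Delta\rangle=\mathrm E[\phi_j(t_1)x_1\mid Y=1]-\mathrm E[\phi_j(t_1)x_1\mid Y=0].
$$
Sample moments and the delta method give intervals of width $O_P(N^{-1/2})$.

### 2.3 Identification

We first ask which logistic laws produce exactly the same data as $P$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

1. *Every logistic law $Q$ with $Q^o=P^o$ has slope $\beta_0$.*
2. *There is $a_0>0$ such that, for every $|a|\le a_0$, some logistic law $Q$ with $Q^o=P^o$ has intercept $\alpha_0+a$.*

Part 1 uses only the bivariate marginals, so the formula $\beta=C^{-1}\Delta$ requires only pairwise Gaussianity. Its proof gives more and more weight to subjects with an extreme value of $X(t)$, which is why the information is so weak in finite samples. Part 2 says that the risk attached to a complete curve is not identified by any fixed number of visits.

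Some restrictions are needed. With $m=1$, take $\mu=0$, $\Delta=1$ and
$$C(s,t)=\lambda+(1-\lambda)\sum_{j\ge1}2^{-j}\cos\{2\pi j(s-t)\}.$$
The law of the data does not depend on $\lambda\in(0,1)$, but $\beta_0=1/\lambda$, so part 1 fails. Part 2 fails when $\beta_0=0$. It also fails when $C$ has rank less than $m$, since the marginals then determine the process.

### 2.4 Alternatives That Look Gaussian

By Theorem 1, changing the slope must change the data. The next theorem shows how small that change can be. We write $\mathrm{TV}$ for total variation distance.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\varepsilon_0\in(0,1)$. There are constants $c,K>0$ with the following property. Let $|a|\le c$, let $\gamma\in L^2[0,1]$ satisfy $v:=\|C^{1/2}\gamma\|_{L^2}\le c$, and put*
$$\beta=\beta_0+\gamma,\qquad \alpha=\operatorname{logit}p_0-\langle\beta,\mu\rangle-C(\beta,\beta)/2+a .$$
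*Then there is a logistic law $Q$ with coefficients $(\alpha,\beta)$ such that:*

1. *$Q$ has a density between $1-\varepsilon_0$ and $1+\varepsilon_0$ with respect to the Gaussian model obtained from $P$ by replacing $\beta_0$ with $\beta$.*
2. *$Q$ and $P$ have the same class probabilities, group means and within-group covariances. They have the same $m$-dimensional marginals of $X$ given $Y=0$ and, if $\gamma=0$, also given $Y=1$.*
3. *If $\gamma\ne0$, then*
$$
\mathrm{TV}(Q^o,P^o)\le K\Big(\frac{r^2}{2}\Big)^{c/v^2},\qquad r=\min\Big\{1,\frac{\sqrt m\,\|C\gamma\|_\infty}{\sigma v}\Big\}.
$$

Every population parameter of the MISFIT imputation step is therefore the same under $Q$ and $P$, although the slopes differ. The eigenfunctions of $C$ are unchanged too. Requiring the slope to lie in the span of the first $p$ of them, as Petrovich et al. do in their consistency theorem, does not exclude these alternatives. The bound in part 3 is proved conditionally on the visit times, so it holds for any design with at most $m$ visits that is independent of the curves, outcomes and errors.

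The construction rests on a rank argument. To each $\theta$ we attach a symmetric matrix $A(\theta)$ of order $2m+1$, linear in $\theta$. It has rank at most $m$ when $\theta$ involves $m$ visits, and $A(\beta)=I$. The marginals of the controls then involve only matrices with a majority of eigenvalues equal to $0$. Those of the cases involve only matrices with a majority equal to $1$. A smooth majority vote among the eigenvalues lets us alter the second family while leaving the first untouched.

### 2.5 A Confidence Band

Let $\mathcal B$ be a bounded set in a Hölder space on $[0,1]$, and let $M<\infty$. Define
$$
\mathcal Q=\Big\{\text{logistic laws }Q:\ \beta\in\mathcal B,\ \sup_t\mathrm E_QX(t)^2\le M\Big\}.
$$
An interval $I_N$ for $\beta(t_0)$ is *honest at level $1-\eta$* if
$$\liminf_{N\to\infty}\inf_{Q\in\mathcal Q}Q\{\beta(t_0)\in I_N\}\ge1-\eta .$$

For two laws on $\mathbb R^{2m+1}$, let $\operatorname{dist}$ be the largest difference between the probabilities they give to a rectangle. Let $\widehat P_N$ be the empirical law of the records, and set
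$$
\widehat{\mathcal Q}=\{Q\in\mathcal Q:\operatorname{dist}(Q^o,\widehat P_N)<N^{-1/3}\},\qquad
\widehat I_N(t)=\Big[\inf_{Q\in\widehat{\mathcal Q}}\beta(t),\ \sup_{Q\in\widehat{\mathcal Q}}\beta(t)\Big]. \tag{1}
$$
If $\widehat{\mathcal Q}$ is empty, set $\widehat I_N(t)=\{0\}$. The endpoints are measurable, because the pairs $(Q^o,\beta)$ form a separable set under total variation and the supremum norm. The band uses neither Gaussianity nor the parameters of $P$.

## 3 Asymptotic Theory

The width of (1) is controlled by a quantitative form of Theorem 1.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $Q\in\mathcal Q$ satisfy $\operatorname{dist}(Q^o,P^o)\le\varepsilon$, where $0<\varepsilon\le1/2$. Let $\theta$ be an $(m-1)$-point functional with $\sum c_j^2=1$ and $s^2=C(\theta,\theta)>0$. Then*
$$
|C(\theta,\beta-\beta_0)|\le K s\,\sqrt{\frac{\log(2+1/s)}{\log(1/\varepsilon)}},
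$$
*where $K$ does not depend on $Q$, $\varepsilon$ or $\theta$.*

In the proof, $m-1$ visits select subjects with an extreme value of $\theta(X)$, and the last visit measures their average linear predictor. To turn the bound into rates we consider two classes of slopes.

**Assumption 3.** *$P\in\mathcal Q$, and one of the following holds.*

* **(F)** *$\mathcal B$ is a ball in a finite-dimensional space $\mathcal S$ of Hölder functions, and $\beta_0$ is in its interior.*
* **(H)** *$\mathcal B$ is a ball in the Hölder space of order $b>0$, and $\beta_0$ is in its interior. The covariance $C$ is Matérn of order $\nu\in\{1/2,3/2,5/2,\dots\}$.*

Case (F) covers fixed spline or polynomial bases, and the span of the first $p$ eigenfunctions of $C$ when these are known. Case (H) includes the covariance used in the simulations of Petrovich et al., which has $\nu=5/2$. Put
$$
\rho_N=(\log N)^{-1/2}\ \text{ in case (F)},\qquad
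\rho_N=\Big(\frac{\log\log N}{\log N}\Big)^{b/(2b+2\nu+2)}\ \text{ in case (H)}.
$$

**Theorem 4.** *Suppose Assumptions 1–3 hold. Fix $t_0\in(0,1)$, and in case (F) suppose that some element of $\mathcal S$ is nonzero at $t_0$.*

1. *For all large $N$ there is $Q_N\in\mathcal Q$ whose slope satisfies $|\beta_N(t_0)-\beta_0(t_0)|\ge c\rho_N$, and for which the laws of the whole sample under $Q_N$ and $P$ are within $K/N$ in total variation. Every interval that is honest at level $1-\eta$ satisfies*
$$\liminf_{N\to\infty}P\{\operatorname{length}(I_N)\ge c\rho_N\}\ge1-2\eta .$$
2. *The band (1) covers $\beta(t)$ at all $t$ with probability tending to one, uniformly over $\mathcal Q$. In case (F), and in case (H) when $m\ge\nu+5/2$,*
$$P\Big\{\sup_t\operatorname{length}\widehat I_N(t)\le K\rho_N\Big\}\to1 .$$
3. *In case (H) with $2\le m<\nu+5/2$, the last display holds with $\rho_N$ replaced by $(\log\log N/\log N)^{b/(2b+4\nu+6-2m)}$.*

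In case (F), two visits thus give the same rate as any larger fixed number. In case (H) with $\nu=5/2$, five visits give the optimal exponent $b/(2b+7)$.

Part 1 applies to any procedure, including one that tests the imputation model before using it. If an interval lies within $o_P(\rho_N)$ of $\beta_0(t_0)$ under $P$, then its coverage under $Q_N$ tends to zero. No test can detect the problem, since its power against $Q_N$ exceeds its size by at most $K/N$.

## 4 Conclusions

With a bounded number of visits, the Gaussian imputation model supplies information that the data do not contain. Under our assumptions, it is needed to identify the intercept and to obtain polynomially narrow intervals for the slope. The data alone support the Gaussian formula for the slope only to logarithmic accuracy. This does not conflict with the consistency of imputation when its model is correct.

Three limitations should be stated. First, in case (H) with $m<\nu+5/2$ both of our bounds are logarithmic, but their exponents differ and we have not found the optimal one. Second, the constants depend on $m$ and have not been optimized, so the results do not measure the error in any particular data set. Third, the band (1) establishes attainability and is not offered as a practical algorithm.

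# Supplementary Material

## A Technical Notes on Gaussian and Logistic Tilting

Let $P_0=\mathcal N(\mu,C)$. We use the following standard facts (Bogachev, 1998). Each $h\in\mathcal H$ corresponds to a centered Gaussian variable $\hat h$ in the closed linear span of $\{X(t)-\mu(t)\}$ in $L^2(P_0)$, with
$$\operatorname{Var}\hat h=\|h\|_{\mathcal H}^2,\qquad \operatorname{Cov}\{\hat h,\theta(X)\}=\theta(h).$$
In particular, $|\theta(h)|\le\|h\|_{\mathcal H}\,C(\theta,\theta)^{1/2}$. The function
$$\mathcal E_\theta=\exp\{\theta(X-\mu)-C(\theta,\theta)/2\}$$
is a probability density with respect to $P_0$. Under $\mathcal E_\theta P_0$, the variables $\hat h$ remain jointly Gaussian with the same covariances, and $\hat h$ has mean $\theta(h)$. Also, $\mathcal E_\beta P_0=\mathcal N(\mu+C\beta,C)$ and $\mathcal E_\theta\mathcal E_\beta=e^{C(\theta,\beta)}\mathcal E_{\theta+\beta}$.

The next two lemmas are classical. The second is a form of the Gibbs–Bogoliubov inequality.

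**Lemma 1.** *Let $\xi,\xi'$ be independent, identically distributed, centered Gaussian vectors, and let $\Phi$ be entire. If $\mathrm E|\Phi(x+\xi+i\xi')|<\infty$, then $\mathrm E\,\Phi(x+\xi+i\xi')=\Phi(x)$.*

*Proof.* The law of $\xi+i\xi'$ is unchanged by multiplication by $e^{i\varphi}$. Average over $\varphi$ and use the mean value property. ∎

**Lemma 2.** *Under a logistic law, let $W\ge0$ be a function of $X$ with $\mathrm EW>0$ and $\mathrm E[W(1+|\langle\beta,X\rangle|)]<\infty$. Then*
$$
\alpha+\frac{\mathrm E[(1-Y)W\langle\beta,X\rangle]}{\mathrm E[(1-Y)W]}
\le\log\frac{\mathrm E[YW]}{\mathrm E[(1-Y)W]}
\le\alpha+\frac{\mathrm E[YW\langle\beta,X\rangle]}{\mathrm E[YW]} .
$$

*Proof.* Conditioning on $X$ gives $\mathrm E[YW]=\mathrm E[(1-Y)We^{\alpha+\langle\beta,X\rangle}]$. Jensen's inequality yields the left bound, and exchanging the groups yields the right one. ∎

## B Proof of Theorem 1

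Suppose $Q^o=P^o$. Dividing characteristic functions by that of the errors shows that $(Y,X(s),X(t))$ has the same law under $Q$ and $P$ for almost every $(s,t)$. Continuity of the paths extends this to every $(s,t)$.

Fix $t$ and $R\in\mathbb R$, and let $W=\exp[R\{X(t)-\mu(t)\}]$. Bivariate normality gives
$$
\mathrm E_Q[W\mid Y=y]=e^{Ry\Delta(t)+R^2C(t,t)/2},\qquad
\frac{\mathrm E_Q[WX(s)\mid Y=0]}{\mathrm E_Q[W\mid Y=0]}=\mu(s)+RC(s,t).
$$
By Fubini's theorem and the left bound in Lemma 2,
$$\alpha+\langle\beta,\mu\rangle+R\,(C\beta)(t)\le\operatorname{logit}p_0+R\,\Delta(t).$$
Letting $R\to\pm\infty$ gives $C\beta=\Delta$, so $\beta=\beta_0$ by injectivity. Part 2 is the case $\gamma=0$ of Theorem 2. ∎

## C Proof of Theorem 2

Put $n=2m+1$.

**Step 1: the matrix $A(\theta)$.** Replacing $g$ by $-g$ if necessary, the set $\{\beta_0g>0\}$ has positive measure. If $f_1,\dots,f_n$ are the indicators of disjoint subsets of it, each of positive measure, then the matrix $[\int\beta_0gf_if_j]$ is positive definite. Since $\beta_0g$ is bounded and $\mathcal A$ is dense in $L^2$, the same holds for some $f_1,\dots,f_n\in\mathcal A$.

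We have $|\int\gamma gf_if_j|\le v\|gf_if_j\|_{\mathcal H}$. Hence, for small $v$, the matrix $\Gamma=[\int\beta gf_if_j]$ has eigenvalues bounded below by a positive constant. Replace the vector $f=(f_1,\dots,f_n)^\top$ by $\Gamma^{-1/2}f$, and define
$$h_{ij}=gf_if_j\in\mathcal H,\qquad A(\theta)=[\theta(h_{ij})],\qquad \hat A=[\hat h_{ij}].$$
Then $\|h_{ij}\|_{\mathcal H}\le K$ and $A(\beta)=I$. For an $m$-point functional, $A(\theta)=\sum_jc_jg(\tau_j)f(\tau_j)f(\tau_j)^\top$ has rank at most $m$.

**Step 2: a cutoff.** Suppose $\gamma\neq0$, so that $v>0$. Let $k=\lceil c/v^2\rceil$, where $c\le1/2$ is the constant of the theorem, to be chosen in Step 3. Then $v\sqrt k\le\sqrt{c+c^2}\le1$. Define the entire functions
$$
\chi(z)=e^{-z^2/16}\sum_{j<k}\frac{(z^2/16)^j}{j!},\qquad \psi(z)=1+(e^{-vz}-1)\chi(z).
$$
Let $\lambda=|z|^2/16$, and let $J$ be Poisson with mean $\lambda$. Then
$$|\chi(z)|\le e^{(\operatorname{Im}z)^2/8}\Pr(J<k).$$
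Since $\mathrm E2^{-J}=e^{-\lambda/2}$,
$$\Pr(J<k)\le\min(1,2^ke^{-\lambda/2})\le2e^{-\lambda/(2k)}.$$
Write $|z|=u\sqrt k$ and use $|e^{-vz}-1|\le v|z|e^{v|z|}$. This gives
$$
|\psi(z)-1|\le2v\sqrt k\;ue^{u-u^2/32}e^{(\operatorname{Im}z)^2/8}\le Kv\sqrt k\,e^{(\operatorname{Im}z)^2/8}. \tag{2}
$$
Bounding the tail of the exponential series also gives
$$|1-\chi(z)|\le e^{2\lambda}\lambda^k/k!. \tag{3}$$

**Step 3: the density.** Let $Z=\langle\gamma,X-\mu\rangle/v$, which is standard normal under $P_0$, and let $z_0=C(\beta,\gamma)/v$. With $F$ the function in Lemma 3 below, put
$$
\Phi(z,A)=1+F(A)\{e^{-a}\psi(z-z_0)-1\},\qquad
q(X)=\mathrm E'\,\Phi(Z+iZ',\hat A+i\hat A').
$$
Here $\mathrm E'$ integrates over $(Z',\hat A')$, an independent copy of $(Z,\hat A)$ under $P_0$. If $\gamma=0$, take $\psi\equiv1$ and $Z=z_0=0$, and omit the terms involving $v$ below.

The function $q$ is real, because $\Phi$ is real at real arguments and $(Z',\hat A')$ has a symmetric law. By (2), Lemma 3 and the Cauchy–Schwarz inequality,
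$$
|q-1|\le K(|a|+v\sqrt k)\,\mathrm E'\exp\{\pi n\|\hat A'\|+Z'^2/8\}\le K(|a|+v\sqrt k),
$$
where $K$ does not depend on $a$, $\gamma$ or $k$. Choose $c$ so small that Step 1 applies and both $q$ and $e^aq$ lie in $[1-\varepsilon_0,1+\varepsilon_0]$. Define the positive measures
$$Q_0=qP_0,\qquad Q_1=e^a\mathcal E_\beta\,qP_0 .$$

Under $\mathcal E_\theta P_0$, the vector $(Z,\hat A)$ has mean $(C(\theta,\gamma)/v,A(\theta))$. Lemma 1 therefore gives, for every $\theta$,
$$\int\mathcal E_\theta\,q\,dP_0=\Phi\big(C(\theta,\gamma)/v,\,A(\theta)\big).$$
Now let $\theta$ be an $m$-point functional, and put $z=C(\theta,\gamma)/v$. By Lemma 3, $F(A(\theta))=0$ and $F(A(\theta+\beta))=1$. Hence
$$
\int\mathcal E_\theta\,dQ_0=1,\qquad
\int\mathcal E_\theta\,dQ_1=e^{C(\theta,\beta)}\psi(z)=e^{C(\theta,\beta_0)}\{1+\mathcal R(z)\}, \tag{4}
$$
where
$$\mathcal R(z)=(e^{vz}-1)\{1-\chi(z)\},$$
and $\mathcal R=0$ if $\gamma=0$.

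Taking $\theta=0$ shows that $Q_0$ and $Q_1$ are probability measures. Let $Q$ be the law with $Y\sim\mathrm{Bern}(p_0)$ and $X\mid Y=y\sim Q_y$. Since $dQ_1/dQ_0=e^a\mathcal E_\beta$, Bayes' rule shows that $Q$ is logistic with the stated coefficients. The density in part 1 is $e^{aY}q(X)$.

Under $P$, the two integrals in (4) equal $1$ and $e^{C(\theta,\beta_0)}$. Moment generating functions determine the marginals. Moreover $\mathcal R(z)=O(z^3)$ at zero, so the first two moments agree in both groups. As $m\ge2$, this proves part 2.

**Step 4: the observed data.** Only the cases need to be compared. Fix the visit times. Under $P$, the vector $\mathbf x=(x_1,\dots,x_m)^\top$ for a case is $\mathcal N(\mathbf m,\Sigma)$ with $\Sigma\succeq\sigma^2I$. Put
$$\mathbf u=\big((C\gamma)(t_j)\big)_{j\le m},\qquad U=\mathbf u^\top\Sigma^{-1}(\mathbf x-\mathbf m)/v .$$
Then $U$ is centered normal with variance $r_t^2=\mathbf u^\top\Sigma^{-1}\mathbf u/v^2$. It is the conditional mean of the standard normal variable $\langle\gamma,X-\mu-\Delta\rangle/v$ given $\mathbf x$, so $r_t\le1$. Together with $\Sigma\succeq\sigma^2I$, this gives $r_t\le r$.

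For complex $\zeta$, inequality (3) and the bound $y^k/k!\le2^{-k}e^{2y}$ for $y\ge0$ give
$$|\mathcal R(r_t\zeta)|\le(r^2/2)^k\,|\zeta|\,e^{|\zeta|+|\zeta|^2/4}. \tag{5}$$
The right side is integrable when $\zeta$ has independent normal real and imaginary parts of unit variance.

Let $U'$ be an independent copy of $U$. Tilting $\mathcal N(\mathbf m,\Sigma)$ by $\exp(\sum c_jx_j)$ shifts $U$ by $C(\theta,\gamma)/v$, where $\theta(f)=\sum c_jf(t_j)$. By Lemma 1 and (4), the signed measure with density $1+\mathrm E'\mathcal R(U+iU')$ relative to $\mathcal N(\mathbf m,\Sigma)$ has the same Laplace transform as the law of $\mathbf x$ for a case under $Q$. The two measures are therefore equal. By (5), the total variation distance between the case laws under $Q$ and $P$ is at most
$$\mathrm E|\mathcal R(U+iU')|\le K(r^2/2)^k\le K(r^2/2)^{c/v^2}.$$
Averaging over the visit times proves part 3. ∎

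**Lemma 3.** *For $n=2m+1$ there is an entire function $F$ of an $n\times n$ matrix, real at real matrices, such that*
$$F(A)=0\ \text{ if }\operatorname{rank}A\le m,\qquad F(A)=1\ \text{ if }\operatorname{rank}(A-I)\le m .$$
*For real symmetric $A_1,A_2$ it satisfies $|F(A_1+iA_2)|\le e^{\pi n\|A_2\|}$, where $\|\cdot\|$ is the operator norm.*

*Proof.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Define $F(A)$ as the sum of the coefficients of $z^{m+1},\dots,z^n$ in
$$
\det\{\cos^2(\pi A/2)+z\sin^2(\pi A/2)\}=\prod_{j=1}^n\{\cos^2(\pi\lambda_j/2)+z\sin^2(\pi\lambda_j/2)\}.
$$
The left side shows that $F$ is entire and real at real matrices.

If $\operatorname{rank}A\le m$, at least $m+1$ factors equal $1$. The polynomial then has degree at most $m$, so $F(A)=0$. If $\operatorname{rank}(A-I)\le m$, at least $m+1$ factors equal $z$. Then $F(A)$ is the value of the polynomial at $z=1$, which is $1$.

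Finally, a unit eigenvector $e$ of $A_1+iA_2$ for $\lambda_j$ gives $\operatorname{Im}\lambda_j=e^*A_2e$. Hence
$$|\cos^2(\pi\lambda_j/2)|+|\sin^2(\pi\lambda_j/2)|=\cosh(\pi\operatorname{Im}\lambda_j)\le e^{\pi\|A_2\|},$$
and multiplying over $j$ gives the bound. ∎

## D Proof of Theorem 3

Let $\kappa\in(0,1]$ be a common Hölder exponent for $\mu$, $C$ and $\mathcal B$. Note that $s\le K$, and that by the Cauchy–Schwarz inequality $|C(\theta,\beta)|$ and $|C(\theta,\beta_0)|$ are at most $Ks$. Put
$$k=\Big\lfloor c_0\frac{\log(1/\varepsilon)}{\log(2+1/s)}\Big\rfloor,$$
with $c_0$ chosen in Step 2. If $k$ is below any fixed $k_0$, the preceding bounds already prove the claim. We therefore assume $k\ge k_0$ for a large constant $k_0$, and show that $|C(\theta,\beta-\beta_0)|\le Ks/\sqrt k$.

**Step 1: a weight that can be estimated.** Let $R=\pm\sqrt{k/8}$ and $T_k(z)=\sum_{j\le k}z^j/j!$. With $Z$ standard normal, define
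$$
w^*(z)=e^{Rz/s-z^2/(8\sigma^2)},\qquad
w(z)=T_k\Big(\frac{Rz}{2s}\Big)^2e^{-z^2/(8\sigma^2)},\qquad
\tilde w(x)=\mathrm E\,w(x+i\sigma Z).
$$
On the real line, $w\ge0$ and $\tilde w$ is real. We have $|T_k(Rz/(2s))|\le(1+1/s)^ke^{|Rz|/2}$, and $|Rx|\le2\sigma^2R^2+x^2/(8\sigma^2)$ for real $x$. Hence
$$|w(x+iy)|\le(1+1/s)^{2k}e^{4\sigma^2R^2}e^{y^2/(4\sigma^2)}.$$
Cauchy's estimate gives the same bound for $w'$, with $|y|+1$ in place of $y$. It follows that $w,w',\tilde w,\tilde w'$ are bounded on $\mathbb R$ by
$$B=(2+1/s)^{K_1k}\le\varepsilon^{-K_1c_0},$$
where $K_1$ depends only on $\sigma$. By Lemma 1, $\mathrm E\,\tilde w(x+\sigma Z)=w(x)$.

Let $V=\theta(X-\mu)$. Under $P$, given $Y=y$, the variable $V/s$ is $\mathcal N(ye_0,1)$, where $e_0=C(\theta,\beta_0)/s$ is bounded. For real $u$ we have $|T_k(u)-e^u|\le2^{-k}e^{2|u|}$, and so $|T_k(u)^2-e^{2u}|\le2^{1-k}e^{3|u|}$. Therefore
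$$
\|w(V)-w^*(V)\|_{L^2(P)}\le K2^{-k}e^{9R^2/4+K|R|}\le Ke^{-k/3}, \tag{6}
$$
because $\log2-9/32>1/3$.

**Step 2: passing from $Q$ to $P$.** For $h\in(0,1]$, let
$$\mathcal T=\prod_{j<m}\big([\tau_j-h,\tau_j+h]\cap[0,1]\big),\qquad
W=\frac1{|\mathcal T|}\int_{\mathcal T}w\Big(\sum_{j<m}c_jX(t_j)-\theta(\mu)\Big)\,d\mathbf t .$$
Then $|\mathcal T|\ge h^{m-1}$. Let $G$ denote either $1$ or $\langle\beta,X\rangle$. Since $\|X(t)-X(\tau)\|_{L^2(P)}\le K|t-\tau|^{\kappa/2}$,
$$\mathrm E_P|\{W-w(V)\}G|\le KBh^{\kappa/2}.$$

Take $h=\varepsilon^{c_1/m}$, with $c_1$ from Lemma 4 below. The last bound and that of Lemma 4 are then both at most $KB\varepsilon^{c_2}$, where $c_2=\kappa c_1/(2m)$. Choose $c_0=c_2/(K_1+1/\log2)$, so that
$$B\varepsilon^{c_2}\le\varepsilon^{c_0/\log2}\le e^{-k}.$$
Together with (6), this gives, for $y=0,1$,
$$
\big|\mathrm E_Q[1_{Y=y}WG]-\mathrm E_P[1_{Y=y}w^*(V)G]\big|\le Ke^{-k/3}. \tag{7}
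$$

**Step 3: the Gaussian calculation.** Jensen's inequality gives
$$\mathrm E_P[1_{Y=y}w^*(V)]\ge ce^{-K\sqrt k}. \tag{8}$$
Weighting group $y$ by $w^*(V)$ changes the mean of $V/s$ to $D(ye_0+R)$, where
$$D=\{1+s^2/(4\sigma^2)\}^{-1}\in[c,1].$$
Moreover,
$$\mathrm E_P[\langle\beta,X\rangle\mid V,Y=y]=\langle\beta,\mu+y\Delta\rangle+\frac{C(\theta,\beta)}s\Big(\frac Vs-ye_0\Big).$$
Thus, for both values of $y$,
$$
\frac{\mathrm E_P[1_{Y=y}w^*(V)\langle\beta,X\rangle]}{\mathrm E_P[1_{Y=y}w^*(V)]}=DR\,\frac{C(\theta,\beta)}s+O(1), \tag{9}
$$
where $O(1)$ is uniform in $Q$, $\theta$ and $\varepsilon$. In particular, this ratio is $O(\sqrt k)$.

Define
$$\Lambda(R)=\log\frac{\mathrm E_P[Yw^*(V)]}{\mathrm E_P[(1-Y)w^*(V)]}.$$
By (7) and (8), for $k\ge k_0$ we have $\mathrm E_QW>0$, and replacing $(P,w^*(V))$ by $(Q,W)$ changes $\Lambda(R)$ and the ratios (9) by at most $1$. The two bounds of Lemma 2, applied to $Q$ and $W$, now give
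$$\Lambda(R)=\alpha+DR\,C(\theta,\beta)/s+O(1).$$
Applying Lemma 2 to $P$ and $w^*(V)$ gives the same identity with $(\alpha_0,\beta_0)$. Hence
$$\alpha-\alpha_0+DR\,C(\theta,\beta-\beta_0)/s=O(1)$$
for both signs of $R$. Subtracting the two versions removes the intercepts and gives $|C(\theta,\beta-\beta_0)|\le Ks/\sqrt k$. ∎

**Lemma 4.** *With $B$, $W$ and $G$ as above, there is $c_1>0$, depending only on $m$ and $\kappa$, such that*
$$\big|\mathrm E_Q[1_{Y=y}WG]-\mathrm E_P[1_{Y=y}WG]\big|\le KB\varepsilon^{c_1}h^{1-m}.$$

*Proof.* Let $\tilde G=1$ if $G=1$, and $\tilde G=\beta(t_m)x_m$ otherwise. Consider the following function of an observed record:
$$\varphi=1_{Y=y}\,1_{(t_1,\dots,t_{m-1})\in\mathcal T}\;\tilde w\Big(\sum_{j<m}c_jx_j-\theta(\mu)\Big)\,\tilde G .$$
The sum $\sum_{j<m}c_j\delta_j$ is $\mathcal N(0,\sigma^2)$, and the last visit is independent of the others given $X$. Thus $\mathrm E\varphi=|\mathcal T|\,\mathrm E[1_{Y=y}WG]$ under both laws.

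Let $L\ge1$. By the second moment bounds, the region $\max_j|x_j|>L$ contributes at most $KB/L$ to either expectation. Divide the remaining range of $(t_m,x_1,\dots,x_m)$ into at most $KL^{m+2(m+1)/\kappa}$ cells of side at most $L^{-2/\kappa}$. Each cell, combined with $\{y\}\times\mathcal T$, forms a rectangle. On this rectangle $\varphi$ is bounded by $KBL$ and varies by at most $KB/L$.

Replacing $\varphi$ by a constant on each rectangle gives
$$|\mathrm E_Q\varphi-\mathrm E_P\varphi|\le KB\big\{L^{-1}+L^{(m+1)(1+2/\kappa)}\varepsilon\big\}.$$
Take $L=\varepsilon^{-c_1}$ with $1/c_1=1+(m+1)(1+2/\kappa)$, and divide by $|\mathcal T|$. ∎

## E Proof of Theorem 4

In case (H), put $d=\nu+1/2$, which is a positive integer. The Matérn spectral density is proportional to $(\lambda^2+\omega^2)^{-d}$ for some $\lambda>0$. Convolution with the covariance on $\mathbb R$ is therefore the inverse of a differential operator
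$$\mathcal L=c_\nu(\lambda^2-\partial_t^2)^d,\qquad c_\nu>0 .$$

**Part 1.** We apply Theorem 2 with $a=0$ and $\varepsilon_0=1/2$.

In case (F), choose $\gamma_0\in\mathcal S$ with $\gamma_0(t_0)\ne0$, and let $\gamma=c_3\gamma_0/\sqrt{\log N}$. Then $\beta_0+\gamma\in\mathcal B$ for large $N$. If $c_3$ is small enough,
$$\mathrm{TV}(Q_N^o,P^o)\le K2^{-c/v^2}\le KN^{-2}.$$

In case (H), choose a smooth $\phi$ supported in $(-1,1)$ with $\phi^{(2d)}(0)\ne0$. For small $\ell$, put
$$u(t)=c_4\ell^{b+2d}\phi\{(t-t_0)/\ell\},\qquad\gamma=\mathcal Lu .$$
Both functions are supported in $(0,1)$, so $C\gamma=u$. The Hölder norm of $\gamma$ of order $b$ is at most $Kc_4$, and we fix $c_4$ so that $\beta_0+\gamma\in\mathcal B$. As $\ell\to0$, the highest derivative in $\mathcal L$ dominates, and integration by parts gives
$$
|\gamma(t_0)|\asymp\ell^b,\qquad v^2=\langle\mathcal Lu,u\rangle\asymp\ell^{2b+2\nu+2},\qquad r\le K\ell^{b+2d}/v\le K\ell^\nu .
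$$
By Theorem 2,
$$\mathrm{TV}(Q_N^o,P^o)\le K\exp\{-c\,\ell^{-(2b+2\nu+2)}\log(1/\ell)\}.$$
This is at most $KN^{-2}$ when $\ell^{2b+2\nu+2}=c_3\log\log N/\log N$ and $c_3$ is small enough.

In both cases $|\gamma(t_0)|\ge c\rho_N$. Also $Q_N\in\mathcal Q$, because it has the same second moments as $P$. The laws of $N$ records are within $K/N$ in total variation. An honest interval therefore contains each of $\beta_0(t_0)$ and $\beta_N(t_0)$ with $P$-probability at least $1-\eta-o(1)$. It contains both with $P$-probability at least $1-2\eta-o(1)$, which proves part 1.

**Parts 2 and 3.** Rectangles in $\mathbb R^{2m+1}$ have Vapnik–Chervonenkis dimension $4m+2$. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Chapters 12–13) gives, for every $Q$ and $x>0$,
$$Q\{\operatorname{dist}(Q^o,\widehat P_N)>x\}\le8(N+1)^{4m+2}e^{-Nx^2/32}.$$
Hence $Q\in\widehat{\mathcal Q}$ with $Q$-probability tending to one, uniformly over $\mathcal Q$. This proves coverage.

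When $P\in\widehat{\mathcal Q}$, every $Q\in\widehat{\mathcal Q}$ satisfies $\operatorname{dist}(Q^o,P^o)\le2N^{-1/3}$. It suffices to bound $\|\gamma\|_\infty$ for such $Q$, where $\gamma=\beta-\beta_0$. Put $u=C\gamma$.

The function $s\sqrt{\log(2+1/s)}$ is increasing, and $C(\theta,\gamma)=0$ whenever $C(\theta,\theta)=0$. Theorem 3 with point evaluations therefore gives
$$\|u\|_\infty\le K(\log N)^{-1/2}. \tag{10}$$
In case (F), $\gamma\mapsto\|C\gamma\|_\infty$ is a norm on the finite-dimensional space $\mathcal S$, so (10) finishes the proof.

In case (H), let $\nabla_\ell$ be the forward difference with a small step $\ell$. Put $j=\min(m-2,d)$ and $\nu_m=\min(m-2,\nu)$. The difference $\nabla_\ell^jX(t)$ uses at most $m-1$ points. Its within-group variance under $P$ is at most
$$K\int_{\mathbb R}\min(1,\ell|\omega|)^{2j}(\lambda^2+\omega^2)^{-d}\,d\omega\le K\ell^{2\nu_m}.$$
Whenever the nodes lie in $[0,1]$, Theorem 3 gives
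$$|\nabla_\ell^ju(t)|\le K\ell^{\nu_m}\sqrt{\log(1/\ell)/\log N}. \tag{11}$$

Next we bound the smoothness of $u$. Extend $\gamma$ by zero, and extend $u$ to $\mathbb R$ by convolution. By Fourier transformation, $u$ is bounded in the $L^2$ Sobolev space of order $2d$, so its derivatives of order less than $2d$ are uniformly bounded. The equation $\mathcal Lu=\gamma$ expresses $u^{(2d)}$ through $\gamma$ and derivatives of $u$ of order at most $2d-2$. Applying it repeatedly shows that $u$ is bounded in the Hölder space of order $2d+b$ on $[0,1]$.

For $t\le1/2$, interpolate $u$ by a polynomial at $t,t+\ell,\dots,t+(2d+\lceil b\rceil)\ell$, and differentiate this polynomial $2d$ times at $t$. By Taylor's theorem the result is $u^{(2d)}(t)+O(\ell^b)$. By Newton's forward formula it is also $\ell^{-2d}$ times a fixed linear combination of differences of order at least $2d$. Each of these is a fixed linear combination of differences of order $j$, and so is controlled by (11). For $t>1/2$, use nodes to the left of $t$. We obtain
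$$\|u^{(2d)}\|_\infty\le K\Big\{\ell^b+\ell^{\nu_m-2d}\sqrt{\log(1/\ell)/\log N}\Big\}.$$

The intermediate derivatives of $u$ on $[0,1]$ are bounded by $K(\|u\|_\infty+\|u^{(2d)}\|_\infty)$, and hence so is $\gamma=\mathcal Lu$. Choose
$$\ell^{\,b+2d-\nu_m}=\sqrt{\log\log N/\log N}.$$
Using (10), we conclude that
$$\|\gamma\|_\infty\le K\Big(\frac{\log\log N}{\log N}\Big)^{b/\{2(b+2\nu+1-\nu_m)\}} .$$
If $m\ge\nu+5/2$, then $\nu_m=\nu$, which gives part 2. Otherwise $\nu_m=m-2$, which gives part 3. ∎
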